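# Limits of line search free BFGS on the Douglas-Rachford envelope

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study QND2R, the line search free distributed BFGS method of Yi and Freris. Under their assumptions, its worst case is $\Theta(\kappa^2\log(1/\epsilon))$ rounds, against $O(\kappa\log(1/\epsilon))$ for gradient descent on the same envelope. Here $\kappa$ bounds the condition number of the envelope, $\epsilon\le1/\kappa$, and the initial matrix may overestimate the curvature by a factor $O(\kappa)$. For closed strongly convex losses with bounded domains, the method can fail to converge. Our example has two clients and six variables, and works for every scalar initial matrix with suitable starting points.

## I. Introduction

In client-server optimization, $m$ clients with private losses $f_i$ cooperate to
$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \ \sum_{i=1}^m f_i(x)+\frac\lambda2\|x\|^2 .\tag{1}$$
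Yi and Freris [1] apply BFGS to the Douglas-Rachford envelope [2] of the dual problem. Their method, QND2R, avoids line search. A cheap test decides whether the unit step is worth trying, and otherwise the stepsize comes from an explicit formula of the kind studied in [3]. They prove global and superlinear convergence for smooth strongly convex losses with Lipschitz Hessians.

Two improvements of this result look plausible. The first is a global rate at least as good as that of gradient descent. The second is convergence without smoothness of the losses, since the envelope is convex and smooth in any case and the parameters depend only on $\lambda$ and $m$.

Both hold for BFGS with a Wolfe line search. Powell [4] proved its convergence on convex functions with bounded level sets. Jin, Jiang and Mokhtari [5] obtained $O(\kappa\log(1/\epsilon))$ iterations plus an initialization term, using the potential of Byrd and Nocedal [6]. Ding et al. [7] showed that the smallest gradient norm is $O(k^{-1/2})$ on every convex function that is bounded below and has a Lipschitz gradient. The counterexamples in [8]–[10] are nonconvex, the one in [11] is nonsmooth, and the one in [12] concerns the DFP update.

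We show that neither improvement holds for QND2R. As in [8], [9], we first prescribe an orbit and then fit a function to it.

**Contributions**:

1. Under the assumptions of [1], we prove matching upper and lower bounds of order $\kappa^2\log(1/\epsilon)$ for $\epsilon\le1/\kappa$. The lower bound uses $m=d=2$ and a scalar initial matrix of size $O(\kappa)$.
2. We construct two closed strongly convex losses with bounded domains in $\mathbb R^6$ for which the envelope has a minimizer, yet both local models and their average stay away from the solution forever.
3. We deduce that, even under the assumptions of [1], the number of rounds cannot be bounded by the initial distance and the accuracy without reference to the smoothness of the losses.

## II. Problem Establishment

### A. BFGS on the envelope

The splitting parameter in [1] is $\gamma=\lambda/(3m)$. Replacing $f_i,\lambda,B_0,\delta$ by $\gamma f_i(\cdot/\gamma),\lambda/\gamma,\gamma B_0,\delta/\gamma$ leaves the dual iterates unchanged, so we take $\gamma=1$.

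Let $\hat y$ be the mean of the blocks of $y\in\mathbb R^{md}$, and let $\bar y=(\hat y,\dots,\hat y)$. The envelope is
$$H(y)=\tfrac1{16}\|\bar y\|^2+\sum_iG_i(y_i-\hat y/2),\qquad G_i(u)=\max_x\{-u^\top x-f_i(x)-\tfrac12\|x\|^2\}.$$
The local models are $x_i=-\nabla G_i(y_i-\hat y/2)$, and $\nabla H=\bar y/8-x+\bar x/2$. For closed proper convex losses, $H$ and the $G_i$ are convex with 1-Lipschitz gradients.

Write $[a]=aa^\top$. Given $y^0,y^1$ and $B_0\succ0$, QND2R computes
$$B_{k}=B_{k-1}-\frac{[B_{k-1}s_{k-1}]}{s_{k-1}^\top B_{k-1}s_{k-1}}+\frac{[z_{k-1}]}{z_{k-1}^\top s_{k-1}},\qquad p^k=B_k^{-1}g^k,\qquad y^{k+1}=y^k-\eta^kp^k,$$
where $g^k=\nabla H(y^k)$, $s_k=y^{k+1}-y^k$ and $z_k=g^{k+1}-g^k$. Its output is a local model or their average. Our lower bounds therefore concern
$$E_k=\min\{\|x_1^k-x^\star\|,\dots,\|x_m^k-x^\star\|,\|\hat x^k-x^\star\|\}.$$

### B. Stepsize selection

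Fix $\delta\in(0,1)$ and $\sigma\in(0,\frac12)$. Implied constants may depend on both. The two tests of [1] are
$$\frac{\|s_{k-1}-B_{k-1}^{-1}z_{k-1}\|}{\|B_{k-1}^{-1}s_{k-1}\|}+\|s_{k-1}\|+\|g^{k-1}\|\ \ge\ \frac{1-2\sigma}4\,\frac{(p^k)^\top B_kp^k}{\|p^k\|^2},\tag{$\mathcal A$}$$
$$H(y^k-p^k)\le H(y^k)-\sigma (p^k)^\top g^k.\tag{$\mathcal B$}$$
If $\mathcal A$ fails and $\mathcal B$ holds, then $\eta^k=1$. Otherwise the method takes the *safe step* $\eta^k=\delta (p^k)^\top g^k/\|p^k\|^2$.

We describe safe steps without reference to a function. Let $\xi$ be the negative gradient and $C=B-[\xi]/\xi^\top B^{-1}\xi$. A *state* is a pair $(\xi,C)$ in which $C\succeq0$ has a one-dimensional kernel, spanned by a vector $w$ with $\xi^\top w=1$. The safe step is
$$s=\phi w,\qquad \phi=\delta/\|w\|^2 .$$
Given a second state $(\xi_+,C_+)$, put $z=\xi-\xi_+$ and $\mu=z^\top w$. The second state is the BFGS successor of the first if $\mu>0$ and, for some scalar $\ell$,
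$$B_+:=C+\frac{[z]}{\phi\mu}=C_++\ell[\xi_+].\tag{2}$$
We call this a *step*. A *run* is a sequence of steps, with positions $u_{k+1}=u_k+s_k$.

Multiplying all $\xi_k$ by one positive number maps runs to runs. Also, the *contraction* $(\xi,C)\to((1-\mu)\xi,C)$ is a step for every $\mu\in(0,1)$.

## III. Complexity Analysis

The assumptions of [1] are the following.

**Assumption 1.** Each $f_i$ is twice differentiable with $L_1I\preceq\nabla^2f_i\preceq L_2I$, where $L_1>0$.

**Assumption 2.** Each $\nabla^2f_i$ is Lipschitz continuous.

Under them, $H$ is $1/\kappa$-strongly convex for $\kappa=\max\{8,1+L_2\}$ [1, Lemma 1]. We first turn runs into distributed instances.

**Property 1.** *Consider a run in $\mathbb R^d$ whose first matrix $C$ is $\beta$ times the orthogonal projector onto $w_0^\perp$. Let $G_\pm$ be convex with $\frac34$-Lipschitz gradients, and suppose that*
$$\nabla G_\pm(u_k)=-\xi_k\ \text{ for all }k,\qquad \nabla G_\pm(u^\star\pm2x^\star)=\mp x^\star .\tag{3}$$
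*Then $G_1=G_+$ and $G_2=G_-(-\,\cdot)$ come from closed $\frac13$-strongly convex losses. The point $x^\star$ solves (1), and $y^\star=(u^\star+4x^\star,-u^\star+4x^\star)$ minimizes $H$.*

*Start QND2R with $B_0=\beta I$ and $y^k=(u_k,-u_k)$ for $k=0,1$. As long as $\mathcal A$ holds, it generates $y^k=(u_k,-u_k)$ and $x^k=(\xi_k,-\xi_k)$.*

*If moreover $G_\pm$ have bounded third derivatives and $\nabla^2G_\pm\succeq I/\kappa$, then Assumptions 1 and 2 hold with $L_1=\frac13$ and $L_2=\kappa-1$.*

*Proof.* Take $f_i(x)=G_i^*(-x)-\frac12\|x\|^2$. The regularity claims follow by conjugate duality, as in [1, Property 2]. At $y^\star$ both local models equal $x^\star$, so $\nabla H(y^\star)=0$. Adding the two local optimality conditions gives the optimality condition of (1), where $\lambda=6$.

At $(u_k,-u_k)$ we have $\nabla H=(-\xi_k,\xi_k)$. Hence the updates preserve the subspace $\{(u,-u)\}$ and act on it as in the run. ∎

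**Lemma 1.** *Let finitely many triples $(u_i,g_i,F_i)$ with distinct $u_i$ satisfy, for some $\nu\in(0,1]$,*
$$D_{ij}:=F_j-F_i-g_i^\top(u_j-u_i)\ge\max\{\|g_i-g_j\|^2,\ \nu\|u_i-u_j\|^2\}.$$
*Then some $G\in C^\infty$ with bounded third derivative satisfies $\nabla G(u_i)=g_i$ and $\frac\nu{20}I\preceq\nabla^2G\preceq\frac34I$.*

*Proof.* By [13], finite data are interpolated by a convex function with $L$-Lipschitz gradient if and only if $D_{ij}\ge\|g_i-g_j\|^2/(2L)$ for all $i,j$. Subtract $\frac\nu{20}\|u\|^2$ from our data. The new $D_{ij}$ is at least $0.95D_{ij}$, and the new gradient difference has norm at most $1.1\sqrt{D_{ij}}$. So $L=0.64$ is admissible.

Add the quadratic back and mollify. The Hessian lies between $\frac\nu{10}I$ and $0.74I$, and the third derivative is bounded. The gradient errors at the $u_i$ tend to zero with the mollification radius. Small multiples of fixed bump functions remove them. ∎

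Let $\Psi(B)=\operatorname{tr}(B-I)-\log\det B\ge0$ be the potential of [6].

**Theorem 1.** *(a) Under Assumptions 1 and 2, with $c_0=\min\{\sigma,\delta/2\}$, every $k\ge\Psi(B_0)+\log\kappa$ satisfies*
$$\max_i\|x_i^{k+1}-x^\star\|\le\sqrt\kappa\,e^{-c_0k/(8\kappa^2)}\|g^1\| .$$
*(b) There is a constant $K$ with the following property. For all large $\kappa$ and all $N$, there are an instance with $m=d=2$ satisfying Assumptions 1 and 2 with $L_2=\kappa-1$, points $y^0,y^1$, and $B_0=\beta I$ with $1\le\beta\le\kappa/\delta$, such that*
$$E_k\ge\tfrac1{20}e^{-KN/\kappa^2}\|g^1\|,\qquad 1\le k\le N .$$

Thus, over initial matrices with $\Psi(B_0)\le4\kappa/\delta$, reaching error $\epsilon\|g^1\|$ with $\epsilon\le1/\kappa$ takes $\Theta(\kappa^2\log(1/\epsilon))$ rounds in the worst case.

*Proof.* (a) We use the potential argument of [5], [6]. Let $b=\|Bs\|^2/s^\top Bs$, and let $\Gamma$ be the squared cosine of the angle between $s$ and $Bs$. Since $\|z\|^2\le z^\top s$ and $z^\top s\ge\|s\|^2/\kappa$,
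$$\Psi(B_+)-\Psi(B)=\frac{\|z\|^2}{z^\top s}-b-\log\frac{z^\top s}{s^\top Bs}\le1-b+\log(\kappa b\Gamma).$$
In particular $\Psi(B_1)\le\Psi(B_0)+\log\kappa\le k$.

A safe step decreases $H$ by at least $\frac\delta2\Gamma\|g\|^2$, and a unit step by at least $\sigma\|g\|^2/b$. Both are at least $r\|g\|^2$, where
$$r=c_0\Gamma be^{-b}\ge c_0\kappa^{-1}e^{\Psi(B_+)-\Psi(B)-1}.$$
The AM-GM inequality gives $\sum_{j=1}^kr_j\ge c_0k/(e^2\kappa)$. The claim follows from
$$\tfrac12\|x_i-x^\star\|^2\le H-\min H\le\tfrac\kappa2\|g\|^2 .$$

(b) Here $o(1)$ refers to $\kappa\to\infty$. Identify $\mathbb R^2$ with $\mathbb C$, and put $T=\sqrt\kappa/200$, $\omega=1+\mathrm iT$ and $\beta=|\omega|^2/\delta$. For $s\neq0$, the state
$$\xi=\omega s/\delta,\qquad C=\beta\,[\mathrm is/|s|]$$
has safe step $s$. Contractions preserve this form.

So does the *turn* $z=\mu\bar\omega s/\delta$, where $\bar\omega=1-\mathrm iT$. To check this, take $s=1$ and $s_+=1-\mu\bar\omega/\omega$. Then $\xi_+=\omega s_+/\delta$ and $\delta B_+=|\omega|^2[\mathrm i]+\mu[\bar\omega]$, so
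$$\delta B_+s_+=2\mathrm i\mu T+\mu(1-\mu)\bar\omega=\mu\omega s_+ .$$
Together with $\det(\delta B_+)=\mu|\omega|^2$, this gives
$$\delta B_+=|\omega|^2[\mathrm is_+/|s_+|]+\mu[\omega s_+/|s_+|].\tag{4}$$
Equation (4) also holds for contractions.

*The orbit.* Now fix $\mu=40\delta/\kappa$ and $s_0=1$. Repeat four steps periodically: turns with parameters $2\mu,3\mu$, then contractions with parameters $2\mu,\vartheta\mu$, where $\vartheta\in[2,4]$. Each step changes $\log|s|$ by $O(\mu)$ and $\arg s$ by $O(\mu/T)$.

Let $S$ and $Z$ be the sums of the $s_k$ and the $z_k$ over the first period. Then
$$Z/S=\tfrac\mu{4\delta}\big(7+\vartheta+\mathrm i(\vartheta-3)T+O(\mu T)\big).$$
By continuity, some $\vartheta=3+O(\mu)$ makes $a:=Z/S$ real, and then $a=(100+o(1))/\kappa$.

Put $u_0=-\xi_0/a$. Then $\xi_4=-au_4$, so $u_{k+4}=\Lambda u_k$ and $\xi_{k+4}=\Lambda\xi_k$ with $\Lambda=1-a\delta S/\omega$. Since $\operatorname{Re}S=4+O(\mu)$ and $\operatorname{Im}S=O(\mu/T)$,
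$$\log|\Lambda|=-(10+o(1))\mu/T^2,\qquad\arg\Lambda=(10+o(1))\mu/T,\qquad |u_k|\asymp|s_k|T/\mu.\tag{5}$$

*Interpolation.* Put $g_k=-\xi_k$, $F_k=\frac a2|u_k|^2$ and $e_k=g_k-au_k$. Summing $z_k-as_k$ within a period gives
$$|\operatorname{Re}(e_k/s_k)|\le(\tfrac15+o(1))a,\qquad |e_k|\le3aT|s_k| .$$
Let $n=|j-i|\ge1$. If $n\le T^{3/2}$, then $(u_j-u_i)/s_i$ has real part $\pm(1+o(1))n$ and imaginary part $O(n^2\mu/T)$.

For larger $n$, (5) gives $|\Lambda^p-1|=\Omega(\min\{|p|\mu,1\}/T)$ for all integers $p$. This follows from the argument when $|p\arg\Lambda|\le1$, and from the modulus otherwise. Hence $|u_j-u_i|=\Omega(T^{3/2}|s_i|)$.

In both cases,
$$D_{ij}=\tfrac a2|u_j-u_i|^2-e_i^\top(u_j-u_i)\ge\tfrac a4|u_j-u_i|^2,\qquad|g_i-g_j|\le7aT|u_i-u_j| .$$
Take $u^\star=0$ and any $x^\star$ with $|x^\star|=\frac1{10}\min_{k\le N}|\xi_k|$. For each sign, add the point $\pm2x^\star$ with gradient $\mp x^\star$ and value $2a|x^\star|^2$ to the data with $k\le N$. Both inequalities persist. Indeed, for a pair containing the new point, both deviations $|e|$ are at most $(\frac1{10}+o(1))a$ times the distance.

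Since $49aT^2\le\frac14$, Lemma 1 applies with $\nu=a/4\ge20/\kappa$. Property 1 gives the instance.

*The test.* By (4), the right side of $\mathcal A$ is at most $\mu_{k-1}/(4\delta)$. For $k=1$, the first term on the left is at least $\beta/2$. For $k\ge2$, normalize $s_{k-1}=1$. Then (4) gives $B_{k-1}^{-1}\omega=\delta/\mu_{k-2}$ and $|B_{k-1}^{-1}\mathrm i|\le\delta/T$. Since $1=\omega-\mathrm iT$ and $\bar\omega=\omega-2\mathrm iT$, the first term equals
$$(1+o(1))|\mu_{k-2}-\mu_{k-1}|/\delta\ge(\tfrac13-o(1))\mu_{k-1}/\delta .$$
So $\mathcal A$ holds throughout. Finally $E_k\ge|x^\star|$ and $\mu/T^2=O(\kappa^{-2})$, so (5) completes the proof. ∎

## IV. Non-convergence Analysis

We now build a run with $\sum\phi_k<\infty$ whose gradient stays away from zero. The matrix $B_k$ will keep a large, false curvature along the gradient. Replenishing it is cheap when $\|w\|$ is large, and the run makes repeated excursions to such states.

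At first we allow an extra move. A *pump* replaces $C$ by $C+P$, where $P\succeq0$ and $Pw=0$, and leaves $\xi$ unchanged. A *relaxed run* consists of steps and pumps. Its *cost* is the sum of $\phi$ over the steps and of $\phi(1+\operatorname{tr}P)$ over the pumps. Convexity will follow from the condition
$$(\xi_i-\xi_j)^\top s_l>2\|\xi_i-\xi_j\|\,\|z_l\|\qquad(i\le l<j).\tag{6}$$

**Lemma 2** (planar steps). *Let $\alpha^\top v=\chi^\top v'=1$ and $\alpha^\top v'=\chi^\top v=0$, and let $C^\circ\succeq0$ have kernel $\operatorname{span}(v,v')$. Consider states*
$$\xi=b(\alpha+\tau\chi),\qquad C=C^\circ+r[\chi-R\alpha],\qquad b,r>0,\quad\pi:=1+\tau R>0 .$$
*Put $\psi=\delta/\|v+Rv'\|^2$ and $\pi'=1+\tau_+R$. Two such states form a step with parameter $\mu\in(0,1)$ if*
$$b_+\pi'=(1-\mu)b\pi,\qquad\Delta\tau=r_+\psi\pi\pi_+\Delta R,\qquad r_+\pi_+^2=r\pi'^2+\frac{(\Delta\tau)^2}{\psi\pi^2\mu}.\tag{7}$$

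*Proof.* By scaling, let $b=1$. Then $w=(v+Rv')/\pi$ and $\phi=\psi\pi^2$, and the first equation says $z^\top w=\mu$. The vector $q=v'-\tau_+v$ is orthogonal to $\xi_+$. Its products with $\chi-R\alpha$, $z$ and $\chi-R_+\alpha$ are $\pi'$, $-\Delta\tau$ and $\pi_+$.

The other two equations therefore say $w^\top(B_+-C_+)q=0$ and $q^\top(B_+-C_+)q=0$. The vectors $w,q$ span the plane, and $B_+-C_+$ has range in $\operatorname{span}(\alpha,\chi)$. So $B_+-C_+$ is a multiple of $[\xi_+]$. ∎

**Lemma 3** (simulating a pump). *Let $(\xi,C)$ be a state, $\chi^\top w=0$ and $0<\|\chi\|\le\frac13$. For all small $\varepsilon>0$, there are three steps satisfying (6) that lead to $(b\xi,C+3[\chi])$, where $b=1+O(\varepsilon^2)$. Along them, $\xi$ and $w$ change by $O(\varepsilon)$. The constants depend on the state and on $\chi$.*

*Proof.* Choose $v'$ and $r>0$ with $Cv'=r\chi$, $\chi^\top v'=1$ and $\xi^\top v'=0$. Apply Lemma 2 with $\alpha=\xi$, $v=w$ and $C^\circ=C-r[\chi]$. Prescribe
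$$(R_0,\dots,R_3)=(0,\varepsilon,-\varepsilon,0),\qquad\tau_0=\tau_3=0,\qquad r_1=r+1,\quad r_3=r+3 .$$
The middle equation of (7) determines $\tau_1,\tau_2$, and then $r_2=r+2+O(\varepsilon)$. The other equations determine the $\mu_a$ and $b_a$. With $(k_0,k_1,k_2)=(r+1,-2r-4,r+3)$, we get
$$\Delta\tau_a=\phi\varepsilon k_a+O(\varepsilon^2),\qquad\mu_a=\phi\varepsilon^2k_a^2+O(\varepsilon^3),\qquad z_a=-\phi\varepsilon k_a\chi+O(\varepsilon^2).$$
Hence $z_a^\top w_l=\phi\varepsilon k_a(\varepsilon k_a-R_l+R_a)+O(\varepsilon^3)>0$ for all $a,l$. The left side of (6) is thus at least $(\phi\varepsilon k_l)^2+O(\varepsilon^3)$. Since $|k_1|\le4|k_l|$, the right side is at most $8\|\chi\|^2(\phi\varepsilon k_l)^2+O(\varepsilon^3)$. ∎

From now on $t_0$ is a large power of 8, and $o(\cdot)$ refers to $t_0\to\infty$, uniformly along the run. Positive constants $c$ do not depend on $t_0$. Indices count steps only, and $\mu_{ij}=\min\{1,\sum_{i\le k<j}\mu_k\}$.

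**Lemma 4.** *There is an infinite relaxed run in $\mathbb R^6$ of finite cost, whose first matrix has nonzero eigenvalues at least $ct_0$, such that:*

1. *$\xi_k=e_6+o(1)$, $\xi_k\to\xi_\infty$, and $\xi_\infty^\top w_k=o(1)$;*
2. *$\mu_k=o(1)$, $\|z_k\|=O(\mu_k)$, $\|z_k\|=o(\phi_k)$, and $\|w_{k+1}\|\ge\|w_k\|/2$;*
3. *$\xi_i^\top w_l\ge1+c\mu_{il}$ and $\xi_j^\top w_l\le1-c\mu_{lj}$ for $i\le l\le j$;*
4. *$\liminf_{l\to\infty}\xi_i^\top w_l/\|w_l\|>0$ for every $i$.*

*Proof.* **Base states.** Fix a smooth function $h$ on $(0,\infty)$ that equals 1 near $t=1$ and satisfies $h(8t)=8h(t)$ and $0\le h'\le\frac32$. Then $h''=O(1/t)$. In the standard basis $e_1,\dots,e_6$, put
$$e=e_1+e_2+e_3,\qquad\Pi=[e_1]+[e_2]+[e_3],\qquad\zeta(t)=e_4-te_5-h(t)e .$$
A *base state* has the form
$$\xi=\Lambda(\rho\zeta(t)+n),\qquad C=A[\zeta(t)+D]+Y\Pi+X[n],\tag{8}$$
where $n=e_6-\theta$, $\theta\perp e_6$, $D\in-e_5+\mathbb Re$, and the scalars are positive.

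Write $Ju=u+(\theta^\top u)e_6$, so that $n^\top Ju=0$ for $u\perp e_6$. The kernel of $C$ is spanned by $v_0=J((1+t)e_4+e_5)$, and $\xi^\top v_0=\Lambda\rho$. Thus $\phi=\Lambda^2\rho^2\psi_0$, where $\psi_0=\delta/\|v_0\|^2$.

With a large constant $K$, start from
$$t=X=t_0,\quad\Lambda=1,\quad\rho=t_0^{-2},\quad\theta=0,\quad D=-e_5,\quad A=1/\psi_0,\quad Y=7Kt_0.$$
The eigenvalue bound holds because $(\zeta+D)/t,e_1,e_2,e_3,e_6$ are uniformly linearly independent.

For $T=t_0,8t_0,\dots$, stage $T$ takes $t$ from $T$ to $8T$. It consists of an excursion, damping steps and advancing steps, in that order. We maintain inductively
$$\Lambda=1-o(1),\qquad\|\theta\|=o(1),\qquad\rho\asymp T^{-2},\qquad A\le1/\psi_0\asymp T^2 .$$
Each stage starts with $D=-e_5$, $Y=7KT$ and $X\le T^{11}$.

**The excursion.** Let $\xi_*$ be the current $\xi$, and put $M=T^{0.9}$. For $a=1,2,3$, the vector $v_a=J(Te_4+e_a)$ satisfies $\xi_*^\top v_a=0$ and $Cv_a=Ye_a$.

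All directions in the excursion have the form $v_0+\sum R_av_a$. Their *size* $\Sigma=1+\sum R_a$ will satisfy
$$\tfrac12\le\Sigma\le M^3,\qquad|R_a|\le\min\{M^a,2\Sigma\}.$$
Their norm is therefore $(1+o(1))T\Sigma$.

We use three nested loops. Loop $a$ starts at a direction $v$ of size $M^{a-1}$ and applies Lemma 2 with
$$\alpha=\xi/\xi^\top v,\qquad v'=M^{a-1}v_a,\qquad\chi=M^{1-a}e_a,\qquad r=r_0:=YM^{2a-2}.$$
Starting from $R=\tau=0$, it has three legs.

- Move $R$ to $M-1$. If $a<3$, run loop $a+1$. If $a=3$, pump $(T^{11}-X)[n]$.
- Pump $r$ to $2r_0$, and move $R$ to $-\frac12$.
- Pump $r$ to some $r'\in[2.5r_0,3.5r_0]$, move $R$ to 0, and pump $r$ to $4r_0$.

Move $R$ along a fixed grid with $|\Delta R|/(1+R)\asymp T^{-5.97}\Sigma^{-2}$, and set $\mu=T^{-0.05}|\Delta R|/(1+R)$.

We check that (7) can be solved. Put $k_*=\delta Y/T^2\asymp1/T$, so that $r_0\psi=(1+o(1))k_*/(1+R)^2$. Suppose inductively that $r\le5r_0$ and $|\tau|\le30k_*$. Substituting $\Delta\tau=jr\psi\Delta R$ and eliminating $r_+$ gives
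$$j\pi_+=\pi\pi'^2+j^2r\psi(\Delta R)^2/(\pi\mu).$$
Since $M/T=o(1)$, this says that $j-1$ equals a quadratic in $j$ with $o(1)$ coefficients. It has a unique root in $[0,2]$. This root is $1+o(1)$ and depends continuously on the data. Moreover,
$$|\log(r_+/r)|=O\big(|\Delta R|/T+T^{-0.95}|\Delta R|/(1+R)\big),$$
which sums to $o(1)$ on each leg.

Integrating $(1+R)^{-2}$, the three legs change $\tau$ by $k_*$, $-4k_*$ and $k_*r'/r_0$, each up to $o(k_*)$. This closes the induction. By the intermediate value theorem, some $r'$ makes the final $\tau$ exactly zero.

The loops fit together for two reasons. The vectors $\alpha,\chi$ of a loop are orthogonal to the vectors $v_{a'}$ of the inner loops. Conversely, a completed inner loop only rescales $\xi$ and adds multiples of $[e_{a'}]$ and $[n]$, which can be absorbed in $C^\circ$. So the excursion ends in a base state with a new $\Lambda$, with $Y$ multiplied by 4, and with $X=T^{11}$.

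Call $u$ *tame* if $|e_a^\top u|\le3M^a|\xi_*^\top u|/\xi_*^\top v_0$ for $a=1,2,3$. All directions of the excursion are tame. We claim that every step of the excursion satisfies
$$z^\top u=(1+o(1))\,\mu\,\xi^\top u\qquad\text{for tame }u.\tag{9}$$
The $\mu$'s sum to $O(T^{-0.05}\log T)$. So (9) for the earlier steps gives $|\chi^\top u|\le4M|\alpha^\top u|$. Now (7) and $M|\Delta\tau|=O(T^{-0.05}\mu)$ give (9) for the current step. They also give $\|z\|=O(\mu)$.

Summing over the stages, (9) preserves $\Lambda=1-o(1)$. Inside the excursion,
$$\xi=(1+o(1))\Big(\rho\zeta(T)+n+\rho\sum_{a\le3}O(1/T)e_a\Big),\tag{10}$$
where the prefactor is a scalar.

Thus $\phi\asymp T^{-6}\Sigma^{-2}\asymp T^{0.02}\mu$, and the steps cost $O(T^{-0.03}\log T)$. Each pump of $r$ costs $O(r_0\psi(1+R)^2)=O(1/T)$. The pump of $X$ costs $O(T^{-6}M^{-6}T^{11})=O(T^{-0.4})$.

**Damping and advancing.** By scaling, let $\Lambda=1$ here. Put $N_T=\lceil T^{5.5}\rceil$.

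First take $N_T$ *damping* steps with $\mu=1-64^{-1/N_T}$, $\rho'=(1-\mu)\rho$ and $t_+=t$. Then take $N_T$ *advancing* steps with $\mu=7T/N_T$, $\rho'=\rho$ and $t_+=t+\mu$. In both cases $\xi_+=\rho'\zeta_++n$, where $\zeta_+=\zeta(t_+)$.

Before an advancing step, put $D_+=(\zeta_+-\zeta)/\mu$ and pump
$$P=\frac{[\zeta+D_+]}{\psi_0(1-\mu)}-A[\zeta+D]+4K\mu\Pi .$$
This is positive semidefinite for a large constant $K$, because $D_+-D=O(\mu/T)e$ and
$$[\zeta+D]\preceq\frac{[\zeta+D_+]}{1-\mu}+\frac{[D_+-D]}\mu .$$
Equation (2) now follows from two identities:
$$\frac{[\zeta+D_+]}{1-\mu}+\mu[D_+]=[\zeta_++D_+]+\frac{\mu[\zeta_+]}{1-\mu},\qquad\varepsilon[q]+[n]=\frac{\varepsilon[q+n]+[n-\varepsilon q]}{1+\varepsilon}.$$
In the second, take $q=\rho'\zeta_+$ and $\varepsilon=\mu/(X\phi(1-\mu))$. A damping step needs only the second identity, with $\varepsilon=\mu/(X\phi(1-\mu)^2)$. The new state has the form (8), with
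$$\rho_+=(1+\varepsilon)\rho',\qquad\theta_+=\theta+\varepsilon\rho'\zeta_+,\qquad X_+=X/(1+\varepsilon).\tag{11}$$
An advancing step also sets $A=1/\psi_0$, replaces $D$ by $D_+$, and adds $4K\mu$ to $Y$.

Inductively $X\ge T^{11}/2$, since then $\varepsilon=O(\mu T^{-5})$, which sums to $O(T^{-4})$ over the stage. This preserves the bounds on $\rho$ and $\theta$. The vector $\theta$ is a nonnegative combination of vectors $\zeta(t')$ with $t'\le t$, and $\zeta(t')^\top v_0=1+t-t'$. So $\|v_0\|$ is nondecreasing, which preserves $A\le1/\psi_0$. The stage ends with $Y=56KT$, and with $D=-e_5$ because $h$ is constant near $8T$.

These steps have $\phi\asymp T^{-6}$ and $\|z\|=O(T^{-6.5})$. The pumps have total trace $O(T^5)$, so this part costs $O(T^{-0.5})$. The total cost is therefore finite, and item 2 holds. Also $\xi_k=e_6+o(1)$ converges to $\xi_\infty=\Lambda_\infty n_\infty$.

**Earlier gradients.** Fix $l$, and let $v=v_0+\sum R_av_a$ be its direction. For a base state, $R_a=0$ and $\Sigma=1$. During an excursion, $t,\rho,n$ keep their values. Then $w_l=v/\xi_l^\top v$ and $\xi_l^\top v=(1+o(1))\rho_l$. The function
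$$Q(t):=\zeta(t)^\top v=1+t_l-t+(\Sigma-1)(h(t_l)-h(t))$$
satisfies $Q(t_l)=1$ and $Q'\le-\frac14$. At every stage start, $Q(T)=1+\Sigma(t_l-T)$.

For a base state $k\le l$, (11) gives $n_k^\top v=(\theta_l-\theta_k)^\top v\ge0$. Hence
$$\xi_k^\top v\ge\Lambda_k\rho_kQ(t_k).\tag{12}$$
It follows that $v$ is tame for every excursion begun before $l$.

By (9) for excursion steps, and directly for the other steps, $z_k^\top v\ge c\rho_k\mu_k$ for all $k<l$. Since $\rho_k\ge\rho_l/2$, this proves the first half of item 3. Applying (12) at a stage start $k\ge i$ and using $\|v\|=O(\Sigma t_l)$ proves item 4.

**Later gradients.** Let $j\ge l$ be a base state. Let $S$ be the sum of $\mu_k$ over the damping and advancing steps between $l$ and $j$, and $S'$ the sum over the excursion steps.

From (11) and $Q'\le-\frac14$ we get $\rho_jQ(t_j)\le\rho_le^{-S/5}$. Also $|Q(t)|=O(\Sigma t)$ for $t\ge t_l$, and $\Sigma\le t_l^{2.7}$. Summing over the steps counted in $S$,
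$$|n_j^\top v|=O\Big(\rho_l\Sigma\sum\mu_kt_k^{-4}\Big)=O(t_l^{-0.3})\,\rho_l\min\{1,S\}.\tag{13}$$
Hence $\xi_j^\top v\le\Lambda_j\rho_l(1-c\min\{1,S\})$. By (9), $\Lambda_j\rho_l\le e^{-S'/2}\xi_l^\top v$. This proves the second half of item 3 for base states. Letting $j\to\infty$ in (13) completes item 1.

Finally let $j$ lie inside an excursion. If $l$ is a base state or lies in the same excursion, then $v$ is tame, and (9) extends the bound to $j$. Otherwise $l$ lies in an earlier excursion, and $Q(t_j)+\sum_aO(1/t_j)R_a<0$. Then (10) and (13) give $\xi_j^\top w_l\le o(1)$. ∎

**Theorem 2.** *Let $m=2$ and $d=6$, and fix any $\delta\in(0,1)$, $\sigma\in(0,\frac12)$ and $\beta>0$.*

*(a) There are closed strongly convex losses with bounded domains and points $y^0,y^1$ such that $H$ has a minimizer $y^\star$, QND2R with $B_0=\beta I$ is well defined, and $E_k\ge\frac13$ for all $k$.*

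*(b) For every $N$, there are losses satisfying Assumptions 1 and 2 with $L_1=\frac13$ that have the same $x^\star$, $y^\star$ and iterates $y^0,\dots,y^N$. In particular, $E_k\ge\frac13$ for $k\le N$.*

*Proof.* **Removing the pumps.** Take the run of Lemma 4. For large $t_0$, one extra pump lets it start from $\beta$ times the projector onto $w_0^\perp$. Split each pump $P$ into at most $6+3\operatorname{tr}P$ pieces $3[\chi]$ with $\|\chi\|\le\frac13$.

Insert a contraction before and after each piece, and rescale the rest of the run accordingly. Choose their parameters so small that they sum to $o(1)$ and satisfy item 2. Then $\sum\phi_k<\infty$, so $\|w_k\|\to\infty$. Items 1–4 persist, because a contraction between the two indices divides $\xi_i^\top w_l$ by $1-\mu$ and multiplies $\xi_j^\top w_l$ by $1-\mu$.

For $i\le l\le j$ with $i<j$, items 1–3 give
$$\Gamma:=(\xi_i-\xi_j)^\top w_l\ge c\mu_{ij}\ge c'\|\xi_i-\xi_j\| .$$
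There are also numbers $c_k>0$, depending only on $k$, such that $\Gamma\ge c_k(1+\|w_l\|)$ whenever $k\in\{i,l,j\}$. For $k=i$ this follows from items 3 and 4. For $k=l$ and $k=j$ it follows from item 3.

Replace the piece at state $k$ by the three steps of Lemma 3, with amplitude $\varepsilon_k$. Adjust the next contraction to cancel the factor $b$, so that all other states are unchanged. Choose each $\varepsilon_k$ small enough, relative to $c_k$, that every $\Gamma$ changes by at most $\Gamma/2$ and every $\|\xi_i-\xi_j\|$ by at most $\Gamma$. Small amplitudes also preserve $\sum\phi_k<\infty$ and items 1 and 2, except for $\|z_k\|=O(\mu_k)$, which is no longer needed.

Since $\|z_l\|=o(\phi_l)$, condition (6) holds whenever its outer indices do not belong to the same replacement. Within one replacement it holds by Lemma 3. We now have a true run satisfying (6).

**The losses.** We use the supremum construction for cyclically monotone data [14], followed by Moreau smoothing. Put $\tilde u_k=u_k+2\xi_k$ and $\tilde s_l=s_l-2z_l$. By (6), $\xi_i^\top\tilde s_l\ge\xi_j^\top\tilde s_l$ for $i\le l<j$.

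Define $F_0=0$ and $F_{l+1}=F_l-\min_{i\le l}\xi_i^\top\tilde s_l$. Summation gives $F_j\ge F_i-\xi_i^\top(\tilde u_j-\tilde u_i)$ for all $i,j$. Hence
$$F(u)=\sup_k\{F_k-\xi_k^\top(u-\tilde u_k)\}$$
is convex and Lipschitz, with $F(\tilde u_k)=F_k$ and $-\xi_k\in\partial F(\tilde u_k)$.

The $F_k$ are bounded below, since $\xi_l^\top\tilde s_l\le\phi_l+\|\xi_{l+1}\|^2-\|\xi_l\|^2$. The numbers $\xi_\infty^\top\tilde u_k$ are bounded, by item 1 and $\sum\phi_k<\infty$. Put $x^\star=\xi_\infty/2$ and
$$G_\pm(u)=\min_{u'}\Big\{\max\{F(u'),\,\mp x^{\star\top}u'-K'\}+\tfrac14\|u-u'\|^2\Big\},$$
with $K'$ so large that the affine term is inactive at every $\tilde u_k$. These functions are convex with $\frac12$-Lipschitz gradients, and $\nabla G_\pm(u_k)=-\xi_k$.

Along $e_6$, $F$ decreases at rate $1-o(1)$, whereas the affine terms change at rate $\frac12+o(1)$. So if $u^\star$ is a large multiple of $e_6$, the affine terms are active on the ball of radius 10 around it. This gives (3), and Property 1 supplies the losses. Their domains are bounded because $G_\pm$ are Lipschitz.

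**The test.** Evaluating (2) at $w$ gives $\ell(1-\mu)^2\le\mu/\phi$. By item 2, the right side of $\mathcal A$ is at most $\ell/\|w_+\|^2=O(\mu)=o(1)$. The left side is at least $\sqrt2\|\xi_{k-1}\|\ge1$.

So QND2R follows the run forever. The local models are $\pm e_6+o(1)$, their average is 0, and $x^\star=e_6/2+o(1)$. This proves (a).

For (b), sample $G_\pm$ at $u_0,\dots,u_N$ and $u^\star\pm2x^\star$. The sampled gradients are distinct, by (6) and item 1. Hence $D_{ij}\ge\|g_i-g_j\|^2>0$ for $i\ne j$, and Lemma 1 applies with some $\nu>0$. Property 1 gives the losses. Condition $\mathcal A$ involves no function values, so the iterates are unchanged. ∎

## V. Discussions

*Superlinear convergence*:
Our results are consistent with [1]. The instances in Theorems 1(b) and 2(b) depend on $N$, so they show how long the superlinear phase can be delayed. Theorem 2(b) also separates QND2R from gradient descent on $H$, whose error after $k$ rounds is $O(\|y^1-y^\star\|/\sqrt k)$ whatever the smoothness of the losses.

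*More on stepsize selection*:
In both examples $\mathcal A$ holds in every round, so the unit step is never tried. The examples therefore apply equally to BFGS with the safe step alone. Replacing the affine term in $G_\pm$ by a constant gives a convex function on $\mathbb R^6$, with a Lipschitz gradient and a minimizer, on which that method fails. Hence the guarantee of [7] is lost when the Wolfe search is replaced by the safe step. We make no claim about rules that test $\mathcal B$ in every round.

*Restrictions*:
Both constructions choose the starting points, and their constants are large. Theorem 1(b) uses $\beta$ of order $\kappa$, and we have not proved it for $B_0=I$. Theorem 2(a) uses losses that are infinite outside a bounded set. For finite losses we prove only the arbitrarily long stagnation of Theorem 2(b).
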